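# Robust equivariant kNN regression without smoothness: a maximal inequality in any norm for Gaussian covariates satisfying a small ball condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mu$ be a centred Gaussian measure on a separable Banach space, whose small ball function satisfies $\varphi(h)^2\le C_0\,\varphi(2h)\varphi(h/2)$. We prove that the centred Hardy–Littlewood maximal operator of $\mu$ is bounded on $L^p(\mu)$ for $p\ge2$, with a bound depending only on $C_0$. Hence Lebesgue's differentiation theorem holds almost everywhere for square integrable functions. Every separable Banach space carries fully supported Gaussian measures of this kind. The condition is restrictive, but it is necessary when the norm is Hilbertian. For such covariates, and under a strong mixing condition, we deduce the almost complete convergence of the robust equivariant k nearest neighbour (kNN) estimator at almost every curve where the conditional median and scale are unique and the scale is positive. No moment condition and no continuity in the covariate are required.

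**Keywords:** Functional data, robust regression, kNN estimation, strong mixing, Gaussian measure, maximal inequality, Lebesgue differentiation.

## 1. Introduction

Robust regression replaces a local mean by a local M-estimator, and a local estimate of scale makes it equivariant. For a functional covariate this estimator was studied in [3]. Guenani, Bouabsa and Attouch [11] combined it with the kNN bandwidth, following [13], and stated uniform almost complete rates for strongly mixing data. These works assume that the model varies continuously with the curve.

In $\mathbb R^d$ no such assumption is needed for convergence at almost every point (see [9], and [2] for the robust case). The reason is Lebesgue's differentiation theorem. We ask when this survives for curves, and for the distance that the statistician has chosen. The link between differentiation and kNN rules in metric spaces is developed in [7, 12, 16]. Differentiation in measure is not enough in general, because the kNN radius changes from one curve to another [16].

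In infinite dimensions the differentiation theorem can fail for Gaussian measures [17, 18]. In a Hilbert space with covariance eigenvalues $\lambda_m$, it holds in measure when $\sup\lambda_{m+1}/\lambda_m<1$ [19]. It holds almost everywhere, for functions in $L^p$ with $p>1$, when $\lambda_{m+1}/\lambda_m\le m^{-a}$ with $a>5/2$ [21]. The closest work to ours is the recent preprint [22], which treats the Hilbert case through a spectral condition and shows that condition to be necessary. We claim no novelty for differentiation in Hilbert spaces.

A general norm has no eigenbasis, and we know of no earlier condition that gives almost everywhere differentiation for an arbitrary prescribed norm. We show that one inequality between the probabilities of three centred balls suffices, and that it even gives a maximal inequality.

In place of an eigenspace we use, at each radius, the central section of the ball with least normalized volume. Minimality forces all the parallel sections to be well centred. From Bourgain [6] we take the idea of controlling the Fourier transform of a convex body by its low dimensional marginals. The radii are then combined by the classical $TT^*$ method of Kolmogorov, Seliverstov and Plessner.

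Section 2 contains the definitions and hypotheses, and Section 3 the technical tools. The results are stated in Section 4 and proved in Section 5. Section 6 gives examples.

## 2. Principal hypotheses and basic definitions

### 2.1 Small balls and ball averages

Let $(\mathcal F,\|\cdot\|)$ be a separable Banach space, and let $Z$ be a centred Gaussian element with law $\mu\ne\delta_0$. Continuous seminorms are covered by passing to the completed quotient. Balls $B(z,h)$ are closed. Put $\varphi_z(h)=\mu(B(z,h))$ and $\varphi=\varphi_0$. For $z$ in the support of $\mu$, let
$$A_hf(z)=\frac1{\varphi_z(h)}\int_{B(z,h)}f\,d\mu .\tag{1}$$

### 2.2 kNN conditional cumulative distribution function

We observe pairs $(Z_i,W_i)_{i\le n}$ distributed as $(Z,W)\in\mathcal F\times\mathbb R$. Let $T_{n,k}(z)$ be the least $h$ for which $B(z,h)$ contains at least $k$ of the $Z_i$. We estimate $F(w|z)=\mathbb P(W\le w\mid Z=z)$ by
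$$\hat F_k(w|z)=\frac{\sum_iL(\|z-Z_i\|/T_{n,k}(z))\,\mathbb I\{W_i\le w\}}{\sum_iL(\|z-Z_i\|/T_{n,k}(z))}.\tag{2}$$

### 2.3 The kNN robust equivariant estimator

Fix a bounded, continuous, odd and strictly increasing score $\Gamma$. For a variable $W$ with law $G$, let $M(G)$ be its smallest median, and let $t(G)$ be the smallest median of $|W-M(G)|$. Let $\vartheta(G)$ be the root $x$ of
$$\int\Gamma\big((w-x)/t(G)\big)\,dG(w)=0,$$
with $\vartheta(G)=M(G)$ if $t(G)=0$. We call $G$ *regular* if both medians are unique and $t(G)>0$.

Applying these functionals to $F(\cdot|z)$ defines $t(z)$ and $\vartheta(z)$. Applying them to $\hat F_k(\cdot|z)$ defines $\hat t_k(z)$ and $\hat\vartheta_k(z)$. We write $X_n\to0$ a.co. if $\sum_n\mathbb P(|X_n|>\epsilon)<\infty$ for every $\epsilon>0$.

### 2.4 Hypotheses

- **(A1)** There is $C_0\ge1$ such that $\varphi(h)^2\le C_0\,\varphi(2h)\varphi(h/2)$ for all $h>0$.
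- **(A2)** The observations are strictly stationary, with strong mixing coefficients $\alpha(q)$.
- **(A3)** The kernel $L$ is bounded, nonincreasing and left continuous on $[0,1]$. It vanishes beyond $1$, and $L(1)>0$.
- **(A4)** The integers $k_n\le k_n'$ satisfy $k'_n/n\to0$. For some integers $q_n\ge1$,
$$\frac{k_n}{q_n\log n}\to\infty,\qquad\sum_n\frac n{k_n}\,\alpha(q_n)<\infty .$$

**Comments on the hypotheses.** The (B)-theorem [8] says that $\varphi(h)^2\ge\varphi(2h)\varphi(h/2)$ always holds; see [20] for its stability. Thus (A1) reverses it up to a constant. In other words, the local dimension $\log_2(\varphi(2h)/\varphi(h))$ grows by a bounded amount when $h$ is halved. This forces $-\log\varphi(h)=O(\log^2h)$ as $h\to0$, and so excludes Brownian motion in its usual norms. Proposition 6.2 shows that the restriction cannot be avoided for Hilbert norms.

For independent data, the two conditions involving $q_n$ reduce to $k_n/\log n\to\infty$. If $\alpha(q)=O(q^{-a})$ with $a>1$, they hold when $k_n\ge n^b$ with $b>2/(a+1)$.

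## 3. Technical tools and their proofs

We replace $\mathcal F$ by the support of $\mu$. The Cameron–Martin space $(H,|\cdot|)$ is then densely and compactly embedded in $\mathcal F$ [4]. We use the following facts.

- **(T1)** Integrating a log-concave function in some of its variables, against Lebesgue measure or a Gaussian measure, preserves log-concavity (Prékopa, Borell [5]). An even log-concave function is nonincreasing on rays from the origin.
- **(T2)** If $P$ is even and log-concave on $\mathbb R^m$, with $0<\int P<\infty$, then $z\mapsto(\int_{\mathbb R}P(tz)dt)^{-1}$ is a norm (Busemann, Ball [1]).
- **(T3)** A centred log-concave density $p$ on $\mathbb R^m$ satisfies $p(0)(\det\operatorname{Cov}p)^{1/2}\le(C\sqrt m)^m$ [14, Theorem 5.14].
- **(T4)** If a seminorm $N$ on a Hilbert space attains its maximum over the unit sphere at $e$, then $N(z)\ge N(e)|\langle z,e\rangle|$.

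For (T4), take $v\perp e$. The convex function $t\mapsto N(e+tv)$ lies below $N(e)\sqrt{1+t^2|v|^2}$ and touches it at $0$. It is therefore minimal at $0$.

### 3.1 Minimal sections

For a finite dimensional subspace $E\subset H$, with its Euclidean volume, put
$$\Omega_E(h)=(2\pi)^{-\dim E/2}\operatorname{vol}(B(0,h)\cap E),\qquad\Omega_{\{0\}}=1 .$$
Write $Z=U+V$, where $U$ is standard Gaussian on $E$ and $V$ is independent of $U$. The law $\mu_E$ of $V$ is carried by the closure $\mathcal F_E$ of $H\ominus E$ in $\mathcal F$. By (T1), the central section of a ball is the largest among parallel sections. Hence
$$\varphi(h)\le\Omega_E(h).\tag{3}$$

The infimum of $\Omega_E(h)$ over $E$ is attained. Indeed, $\Omega_E(h)\ge2^{\dim E}\varphi(h/2)$, so we may fix the dimension. Orthonormal frames of a minimizing sequence converge along a subsequence, weakly in $H$ and strongly in $\mathcal F$, to vectors $e_i$. By Fatou's lemma, the volume of $\{t:\|\sum t_ie_i\|<h\}$ is at most the limit of the volumes. So the $e_i$ are independent. Their Gram determinant is at most $1$, so their span is a minimizer.

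For $j\in\mathbb Z$ choose a minimizer $E_j$ at the radius $2^{-j}$. Let $d_j$ be its dimension and $\Omega_j\le1$ the minimum. Comparing $E_j$ with $E_{j+1}$ at both radii gives
$$d_j\le\log_2(\Omega_j/\Omega_{j+1})\le d_{j+1}.\tag{4}$$

When we work *in the octave $j$*, we multiply the norm of $\mathcal F$ by $2^j$, call its unit ball $K$, write $E=E_j$, and consider radii $r\in[1,2]$. For a subspace $G\subset E$ and $z\in\mathcal F$, set
$$\kappa_r=\frac{\mathbb I_{rK}}{\operatorname{vol}(rK\cap E)},\qquad P_G(z)=\int_{E\ominus G}\kappa_1(z+a)\,da,\qquad\theta=P_{\{0\}},\qquad P_\xi=P_{\mathbb R\xi}.$$
Each $P_G$ is even, log-concave, upper semicontinuous and bounded away from zero near the origin. The function $\kappa_{r,z}(a)=\kappa_r(a+z)$ on $E$ has mass $\theta(z/r)\le1$. Its marginal on $G$ is
$$b\mapsto r^{-\dim G}P_G\big((b+z)/r\big).\tag{5}$$

Let $N$ be the gauge of $\{\theta\ge1/e\}$. It is a continuous seminorm with kernel $E$, and log-concavity gives $\theta\le e^{1-N}$. Define a Euclidean norm on $E$ by
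$$\sigma(\xi)^2=\int_E\langle a,\xi\rangle^2\kappa_1(a)\,da .$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be its principal values, and let $a_m$ be the corresponding coordinates of $a\in E$. If $E=\{0\}$, read $P_\xi$ as $\theta$ and omit the statements about directions in $E$.

**Lemma 3.1.** *Let $\xi\in E$ be a unit vector and let $v\in\mathcal F_E$. With absolute constants, $P_\xi(0)\asymp1/\sigma(\xi)$ and*
$$P_\xi(t\xi+v)\le C\sigma(\xi)^{-1}e^{-c|t|/\sigma(\xi)},\tag{6}$$
$$P_\xi(t\xi+v)\ge P_\xi(0)/13\quad\text{if }N(v)\le\tfrac1{20},\ |t|\le c\sigma(\xi).\tag{7}$$

**Proof.** Put $w=1/P_\xi(0)$ and $E'=E\ominus\mathbb R\xi$. By (T2), $\mathcal N(z)=(\int P_\xi(tz)dt)^{-1}$ is a continuous seminorm on $\mathcal F$. For a unit vector $z\in H\ominus E'$, minimality gives
$$\mathcal N(z)=\frac{\operatorname{vol}(K\cap E)}{\operatorname{vol}(K\cap(E'\oplus\mathbb Rz))}\le1=\mathcal N(\xi).$$
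By (T4) and continuity, $\mathcal N(t\xi+v)\ge|t|$. If $P_\xi(t\xi+v)=e^{-y}/w$, log-concavity yields
$$\frac1{2|t|}\ge\frac1w\int_0^1e^{-sy}ds\ge\frac1{w(1+y)}.$$
Thus $P_\xi(t\xi+v)\le w^{-1}e^{1-2|t|/w}$. In particular $\sigma(\xi)\le Cw$. Also $\sigma(\xi)^2\ge w^2/12$, since the marginal density is at most $1/w$. This proves (6).

The range $|t|>2w$ carries mass at most $e^{-3}$. If $N(v)\le1/20$, then $\theta(20v)\ge1/e$. So $P_\xi(t_0\xi+20v)\ge1/(13w)$ for some $|t_0|\le2w$. For $v=0$, the range $w/4\le|t|\le2w$ carries mass at least $1/2-e^{-3}$. So $P_\xi(t\xi)\ge1/(13w)$ for $|t|\le w/4$. Convex combinations with weights $1/20$ and $19/20$ give (7) for $|t|\le w/8$. ∎

By (6), $E\cap\mathcal F_E=\{0\}$, so $\mathcal F=E\oplus\mathcal F_E$. Write points as $u+v$ accordingly, and put
$$Q(u)=|u|^2/2,\qquad s=Q(u)-Q(u+a)=-\langle u,a\rangle-|a|^2/2 .$$
Then
$$A_rf(u+v)=\frac1{D_r(u,v)}\iint\kappa_{r,v'-v}(a)\,e^sf(u+a+v')\,da\,\mu_E(dv'),\tag{8}$$
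where $D_r$ is the same integral with $f=1$. In particular, $\varphi(r2^{-j})=r^{d_j}\Omega_jD_r(0,0)$. For $0<\delta\le1$ set
$$\psi_\delta(v)=-\log\mu_E\{v':N(v'-v)\le\delta/20\},\qquad\psi=\psi_1 .$$

**Lemma 3.2.** *(A1) holds if and only if $\sup_j(d_{j+1}-d_j)<\infty$. In that case, in every octave and with constants depending only on $C_0$,*
$$d_{j+1}-d_j\le C,\qquad\Omega_j\le C\varphi(2^{-j}),\qquad\sigma_m\le Cm^{-7},\tag{9}$$
$$D_r(u,v)\ge ce^{c\sigma(u)-\psi(v)},\qquad\int e^{\psi+\psi^{1/3}}d\mu_E\le C,\qquad\int\psi_\delta\,d\mu_E\le C\delta^{-1/2}.\tag{10}$$

**Proof.** *Step 1: the denominator.* Suppose $N(v'-v)\le1/20$. By (7), the set $\{-\langle u,a\rangle\ge c\sigma(u)\}$ has $\kappa_{r,v'-v}$-mass at least an absolute constant. By (6) and Markov's inequality, half of this mass remains after we impose $|a|^2\le C\sum\sigma_m^2$. Hence, with absolute constants,
$$D_r(u,v)\ge c\exp\Big(c\sigma(u)-C\sum_m\sigma_m^2-\psi(v)\Big).\tag{11}$$

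*Step 2: slowly varying dimensions.* Suppose that, for a given $j$ and some $\nu\ge1$, we have $|d_{j+l}-d_j|\le\nu|l|^3$ for all $l\in\mathbb Z$. Put $l_m=\lfloor(m/2\nu)^{1/3}\rfloor$. If $\dim E'=d_j\pm m$, compare $E'$ with $E_{j\pm l_m}$ at the radius $2^{-j\mp l_m}$. By (4),
$$\Omega_{E'}(2^{-j})\ge2^{ml_m/2}\,\Omega_j .\tag{12}$$

First take $E'=E\ominus G$, where $G$ is spanned by the first $m$ principal directions. Then $P_G(0)\ge(2\pi)^{-m/2}2^{ml_m/2}$. By (T3), $\sigma_m\le C\sqrt m\,2^{-l_m/2}$. In particular, $\sigma_m\le\sigma_1\le C$.

Next choose unit vectors $e_1,e_2,\dots$ successively, with $e_m$ maximizing $N$ among those orthogonal to $E,e_1,\dots,e_{m-1}$. Maximizers exist by compactness of the embedding. Let $G'$ be the span of $e_1,\dots,e_m$. Applying (T4) and (T1) in each direction in turn gives
$$\operatorname{vol}(G'\cap\{N\le1\})\le\prod_{i\le m}\frac2{N(e_i)}.$$
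Therefore $\int_{G'}\theta\le e\,m!\,(2/N(e_m))^m$. Applying (12) to $E\oplus G'$ gives $N(e_m)\le Cm2^{-l_m/2}$.

A vector orthogonal to $E$ and to every $e_m$ thus has $N=0$, and so vanishes. Hence $V=\sum v_me_m$ with independent standard normal coordinates. Put
$$\beta_m=\frac1{40m^2N(e_m)},\qquad g_b(t)=-\log\mathbb P(|\eta-t|\le b),$$
where $\eta$ is standard normal. The triangle inequality gives $\psi_\delta(v)\le\sum_mg_{\delta\beta_m}(v_m)$. We always have $\beta_m\ge cm^{-3}$. For $m\ge C\nu\log^3(2\nu)$ we have $\sigma_m\le Cm^{-7}$ and $\beta_m\ge cm^3$.

We need two estimates in one dimension. First, $g_b(0)\le g_b(t)\le g_b(0)+t^2/2$, so $\mathbb Eg_b(\eta)\le C\log(2/b)$ for $b\le1$. Second, $\mathbb E\exp(g_b(\eta)+g_b(\eta)^{1/3})$ is finite, is nonincreasing in $b$, and is at most $1+Ce^{-cb^2}$ for $b\ge1$. To check this, split the integral at $|t|=b/2$ and $|t|=b$. On $|t|>b$, use
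$$e^{g_b(t)-t^2/2}\le C(1+1/b)(1+|t|)e^{-b|t|/2}.$$

These estimates and (11) give, with an absolute constant,
$$\log\big(\Omega_j/\varphi(2^{-j})\big)\le C\nu\log^4(2\nu).\tag{13}$$
By independence and subadditivity of the cube root, they also give (10) and $\sigma_m\le Cm^{-7}$, with constants depending on $\nu$.

*Step 3: the equivalence.* Assume (A1), and put $\Delta_j=d_{j+1}-d_j$. Summing (A1) twice gives $-\log\varphi(2^{-j})=O(j^2)$ as $j\to\infty$. By (3) and (4), $jd_j\le-\log_2\Omega_{2j}=O(j^2)$. So $\Delta_j=O(j)$.

Fix $j_0$ with $\Delta_{j_0}\ge1$, and choose $j$ maximizing $\Delta_j/(1+|j-j_0|)^2$. Then $\Delta_j\ge\Delta_{j_0}$, and $\Delta_i\le\Delta_j(1+|i-j|)^2$ for all $i$. So Step 2 applies at $j$ with $\nu=4\Delta_j$. By (4), (3), (A1) and (13), for every $l\ge1$,
$$(l-1)\Delta_j\log2\le\log\frac{\Omega_j^2}{\Omega_{j-l}\Omega_{j+l}}\le l^2\log C_0+C\Delta_j\log^4(8\Delta_j).$$
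Taking $l=\lceil\sqrt{\Delta_j}\rceil$ bounds $\Delta_j$, and hence $\Delta_{j_0}$, in terms of $C_0$. Step 2 now applies at every $j$ with one value of $\nu$. This proves (9) and (10).

Conversely, suppose the $\Delta_j$ are bounded. Steps 1 and 2 give $\varphi(r2^{-j})\asymp r^{d_j}\Omega_j$ for $r\in[1,2]$. By (4), $\varphi(2h)/\varphi(h)\asymp2^{d_j}$ on the octave $j$, and (A1) follows. ∎

### 3.2 Estimates within one octave

From here to the end of Section 5.1 we assume (A1), and constants depend only on $C_0$. Maxima are taken over finite sets of radii, and no estimate depends on these sets.

Write $(k\star F)(u)=\int_Ek(a)F(u+a)da$. This operator has norm $\sup|\hat k|$ on $L^2(E)$. The map $f\mapsto F=fe^{-Q/2}$ identifies $L^2(\mu)$ with $L^2(du\otimes\mu_E)$, up to a constant factor that cancels in every estimate. Under this map the factor $e^s$ in (8) becomes $e^{s/2}$.

**Lemma 3.3.** *Let $\rho\ge0$ be a bounded Borel function of $g-1$ linear forms on $E$. Put $k_r=r^g\kappa_{r,z}\rho$ and $m(r)=\int k_r$. Then $m$ is nondecreasing, and*
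$$\Big\|\max_{r'\le r\le r''}|(k_r-k_{r'})\star F|\Big\|_2\le\big(m(r'')-m(r')\big)\|F\|_2 .\tag{14}$$
*Consequently, over any finite set of radii in $[1,2]$,*
$$\Big\|\max_r|(\kappa_{r,z}\rho)\star F|\Big\|_2\le2^g\Big(\max_r\int\kappa_{r,z}\rho\Big)\|F\|_2 .\tag{15}$$

**Proof.** Fix a frequency $\xi$. Let $G$ be spanned by $\xi$ and the linear forms, so that $\dim G\le g$. By (5) and (T1), the marginal of $k_r$ on $G$ is pointwise nondecreasing in $r$. Hence $|\hat k_r(\xi)-\hat k_{r'}(\xi)|\le m(r)-m(r')$ for $r'\le r$. Apply Plancherel's theorem and sum over consecutive radii to get (14). Adding the term with the smallest radius gives (15). ∎

For $i\in\mathbb Z$, let $A_r^{(i)}$ be the operator (8) with $\mathbb I\{i\le s<i+1\}$ inserted in the numerator.

**Lemma 3.4.** *For $\lambda\ge0$ and $f\ge0$,*
$$\Big\|\mathbb I\{\psi\ge\lambda\}\max_rA^{(i)}_rf\Big\|_2\le C\exp\big(-c|i|^{1/3}-c\lambda^{1/3}\big)\|f\|_2 .$$

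**Proof.** Fix $v$ and put $J=2+|i|+\psi(v)$. For $z\in\mathcal F_E$ and $0\le F\in L^2(E)$, define
$$q_r(u,z)=\int\kappa_{r,z}\,\mathbb I\{|s-i|\le C_2\}\,da,$$
$$F^\sharp_z(u)=\max_r\frac{\int\kappa_{r,z}(a)\,\mathbb I\{i\le s<i+1\}F(u+a)\,da}{q_r(u,z)+e^{-3J}} .$$
We first show that, for a suitable constant $C_2$,
$$\|F_z^\sharp\|_2\le Ce^{CJ^{1/5}}\|F\|_2 .\tag{16}$$

Let $\tau_m=C_1Jm^{-6}$. By (6) and (9), we can choose $C_1$ so that $\{|a_m|>\tau_m\}$ has $\kappa_{r,z}$-mass at most $e^{-3J-m}$. Introduce the boxes
$$\mathcal T=\{a:|a_m|\le\tau_m\ \forall m\},\qquad\mathcal Q=\{u:|u_m|\le1/(m^2\tau_m)\ \forall m\}.$$
By (15) with $g=2$, the region $a\notin\mathcal T$ contributes at most $C\|F\|_2$ to (16).

For $w\in E$ put $s_w(a)=-\langle w,a\rangle-\frac12\sum_{m\le m_0}a_m^2$, where $m_0=\lceil J^{1/5}\rceil$. If $u\in w+\mathcal Q$ and $a\in\mathcal T$, then
$$|s-s_w|\le\sum_mm^{-2}+\sum_{m>m_0}\tau_m^2\le C_3 .$$
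Set $\rho_w=\mathbb I\{|s_w-i|\le C_3+1\}$ and $C_2=2C_3+1$. For $u\in w+\mathcal Q$, the remaining part of the numerator is at most
$$(\kappa_{r,z}\rho_w)\star(F\,\mathbb I_{w+\mathcal Q+\mathcal T})(u),$$
and the denominator is at least $\frac12(\int\kappa_{r,z}\rho_w+e^{-3J})$.

This last quantity does not depend on $u$. Divide the radii into $O(J)$ groups, on each of which it varies by a factor at most $2$. Apply (15) to each group with $g=m_0+2$. The $L^2(w+\mathcal Q)$ norm of the ratio is then at most $CJ2^{m_0}\|F\mathbb I_{w+\mathcal Q+\mathcal T}\|_2$. Square this bound and integrate over $w$. We obtain (16), because
$$\frac{\operatorname{vol}(\mathcal Q+\mathcal T)}{\operatorname{vol}\mathcal Q}=\prod_m(1+C_1^2J^2m^{-10})\le e^{CJ^{1/5}}.$$

Now let $F=fe^{-Q/2}$. Apply (16) to $F(\cdot,v')$ with $z=v'-v$, and use the Cauchy–Schwarz inequality in $v'$. For fixed $v$, this gives
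$$\int_E\big(\max_rA_r^{(i)}f\big)^2e^{-Q}du\le C\,\Theta\,e^{CJ^{1/5}}\|F\|_2^2,$$
where
$$\Theta=\sup_{u,r}\frac{e^i}{D_r(u,v)^2}\Big(\int q_r(u,v'-v)^2\mu_E(dv')+e^{-6J}\Big).$$

We have $q_r\le1$ and $\int q_r\,\mu_E(dv')\le Ce^{-i}D_r$. By (10),
$$\Theta\le Ce^{\psi}\sup_{u,r,z}q_r(u,z)e^{-c\sigma(u)}+Ce^{-J}\le Ce^\psi .$$
This improves in two cases.

- If $i>2C_2$, then $s\le-\langle u,a\rangle$ and (6) give $q_r\le Ce^{-ci/\sigma(u)}$. So $\Theta\le Ce^{\psi-c\sqrt i}$.
- If $i<0$ and $\psi\le|i|/2$, then directly $\Theta\le Ce^{i+2\psi}\le Ce^{\psi-|i|/2}$.

In every case, therefore, $\Theta\le C\exp(\psi+\frac12\psi^{1/3}-c|i|^{1/3})$. Multiply by $e^{CJ^{1/5}}$, integrate over $\{\psi\ge\lambda\}$, and use (10). ∎

Let $\lambda\ge1$. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\lambda,\lambda]$ and supported in $[-\lambda-1,\lambda+1]$, whose derivatives are bounded independently of $\lambda$. Let $M_r$ be the numerator of (8) with $e^s$ replaced by $e^s\chi(s)$.

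Write $e^{s/2}\chi(s)=\int\Phi(t)e^{\mathrm its}dt$. Then $\int(1+|t|)|\Phi(t)|dt\le Ce^\lambda$. On $L^2(du\otimes\mu_E)$,
$$M_r=\int\Phi(t)\,e^{\mathrm itQ}\,\mathbf K_r\,e^{-\mathrm itQ}dt,\qquad\mathbf K_rF(\cdot,v)=\int\kappa_{r,v'-v}\star F(\cdot,v')\,\mu_E(dv').\tag{17}$$
The operator $\mathbf K_r$ is a self-adjoint contraction. Thus $\|M_r\|\le Ce^\lambda$. Also $M_r1\le Ce^\lambda$.

A *selector* for the octave is an operator $\mathcal Af(x)=\mathbb I_X(x)A_{r(x)}f(x)$, where $X$ is a Borel set and $r(\cdot)$ is measurable with finitely many values in $[1,2]$. Lemma 3.4 gives $\|\mathcal A\|\le C$.

**Lemma 3.5.** *Let $R\ge e^\lambda$ be an integer, and let $r_p=1+p/R$. For every selector $\mathcal A$ there is an operator $\mathcal B=\sum_{p<R}b_pM_{r_p}$, with functions $0\le b_p\le Ce^\lambda$, such that*
$$\|\mathcal A-\mathcal B\|\le Ce^{-c\lambda^{1/3}}+Ce^{2\lambda}R^{-1/2},\qquad0\le\mathcal B1\le C .$$

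**Proof.** We first show that, for $1/2\le r\le r'\le3$,
$$\int\Big[\theta\Big(\frac{v'-v}{r'}\Big)-\theta\Big(\frac{v'-v}r\Big)\Big]\mu_E(dv')\le C(1+\psi(v))(r'-r).\tag{18}$$
The function $(v',t)\mapsto\theta((v'-v)/t)^{t/r}$ is log-concave, so its integral over $v'$ is log-concave in $t$. On $[1/4,4]$ this integral lies between $e^{-8-\psi(v)}$ and $1$. It is therefore $C(1+\psi(v))$-Lipschitz on $[1/2,3]$. Since $0\le y-y^{r'/r}\le r'/r-1$ for $y\in[0,1]$, (18) follows.

Assign to each $x$ an index $p$ with $r(x)\in[r_p,r_{p+1}]$. Put
$$b_p(x)=\frac{r_p\,\mathbb I_X(x)\,\mathbb I\{\psi<\lambda\}}{r(x)D_{r(x)}(x)},$$
and let the other coefficients vanish at $x$. By (10), $b_p\le Ce^\lambda$. By Lemma 3.4, inserting $\chi(s)\mathbb I\{\psi<\lambda\}$ in $\mathcal A$ costs at most $Ce^{-c\lambda^{1/3}}$ in norm. In view of (17), the first assertion follows from
$$\Big\|\max_p\max_{r_p\le r\le r_{p+1}}|r\mathbf K_rF-r_p\mathbf K_{r_p}F|\Big\|_2^2\le\frac CR\|F\|_2^2 .$$

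To prove this, let $\gamma_p(v,v')$ be the increment of $r\theta((v'-v)/r)$ over $[r_p,r_{p+1}]$. Then $\gamma_p\ge0$ and $\sum_p\gamma_p\le2$. By (14) with $g=1$, the inner maximum is at most $\int\gamma_pF_{p,v,v'}(u)\,\mu_E(dv')$, where $\|F_{p,v,v'}\|_2\le\|F(\cdot,v')\|_2$. By Cauchy–Schwarz and (18), its square is at most
$$\frac{C(1+\psi(v))}R\int\gamma_pF_{p,v,v'}(u)^2\,\mu_E(dv').$$
Sum over $p$ and integrate over $u$ and $v$.

For the second assertion, replace $s$ by $-\langle u,a\rangle-\frac12\sum_{m\le R}a_m^2$ in the integral $M_r1$. By (6) and (9), the error is at most $Ce^\lambda\sum_{m>R}\sigma_m^2\le Ce^{-\lambda}$. By Lemma 3.3, the modified integral becomes nondecreasing in $r$ when multiplied by $r^{R+2}$. Hence $M_{r_p}1\le CD_r+Ce^{-\lambda}$ for $r\in[r_p,r_{p+1}]$. Multiply by $b_p$. ∎

## 4. Main result

**Theorem 4.1.** *Let $\mu$ be a centred Gaussian measure on a separable Banach space, satisfying (A1). There is a constant $C$, depending only on $C_0$, such that*
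$$\Big\|\sup_{h>0}A_h|f|\Big\|_{L^p(\mu)}\le C\|f\|_{L^p(\mu)},\qquad2\le p\le\infty .$$
*Consequently, for every $f\in L^2(\mu)$,*
$$\lim_{h\to0}\frac1{\mu(B(z,h))}\int_{B(z,h)}|f-f(z)|\,d\mu=0\quad\text{for }\mu\text{-almost every }z .$$

In the next two theorems, the conditional law of the response may depend on the curve in any measurable way.

**Theorem 4.2.** *Assume (A1)–(A4). For $\mu$-almost every $z$ at which $F(\cdot|z)$ is regular,*
$$\max_{k_n\le k\le k_n'}\Big(|\hat\vartheta_k(z)-\vartheta(z)|+|\hat t_k(z)-t(z)|\Big)\to0\quad a.co.$$

The maximal inequality also limits the effect of outlying responses, however their probability depends on the curve.

**Theorem 4.3.** *Give each observation a mark $o_i\in\{0,1\}$, with $\mathbb P(o_i=1)=\varepsilon$, and assume (A1)–(A4) for the marked sequence. There is a set $S$ with $\mu(S)\le C\varepsilon$ such that, for each $z\notin S$ and outside events with summable probabilities,*
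$$\max_{k_n\le k\le n}|\hat\vartheta_k(z)|\le C'\max_{i\le n,\ o_i=0}|W_i| .$$
*Here $C$ depends only on $C_0$ and $L$, and $C'$ depends only on $\Gamma$.*

## 5. Proofs

### 5.1 Proof of Theorem 4.1

We show that the adjoint of an average produces functions on which averages at much smaller radii act almost by multiplication. This takes three lemmas.

Let $W^{1,2}(\mu)$ be the Gaussian Sobolev space, with gradient $\nabla$ along $H$ [4, Chapter 5]. In the octave $j$, let $\Pi$ be the orthogonal projection of $H$ onto $E$. For $\xi\in H$ put
$$\|\xi\|_j^2=\sigma(\Pi\xi)^2+|\xi-\Pi\xi|^2,$$
$$[\xi]_j=\sigma(\Pi\xi)+\sup\{\langle\xi,\zeta\rangle:\zeta\in H\ominus E,\ N(\zeta)\le1\}.$$

**Lemma 5.1.** *In the octave $j$, every $f\in W^{1,2}(\mu)$ satisfies*
$$\|M_rf-fM_r1\|_2^2\le Ce^{C\lambda}\int\|\nabla f\|_j^2\,d\mu .$$

**Proof.** By density we may take $f$ smooth and cylindrical. Let $\bar f(u)=\int f(u+v)\mu_E(dv)$. The Gaussian Poincaré inequality gives $\|f-\bar f\|_2^2\le\int|\nabla f-\Pi\nabla f|^2d\mu$, which handles $f-\bar f$. For $\bar f$, Cauchy–Schwarz gives
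$$|M_r\bar f-\bar fM_r1|^2\le Ce^{2\lambda}\iint_{|s|\le\lambda+1}\kappa_{r,v'-v}(a)\int_0^1\langle a,\nabla\bar f(u+ta)\rangle^2dt\,da\,\mu_E(dv').$$
On this domain, convexity of $Q$ gives $e^{-Q(u)}\le e^{\lambda+1-Q(u+ta)}$. Integrate over $u$ after translating it by $ta$. By (6), $\int\kappa_{r,v'-v}(a)\langle a,\xi\rangle^2da\le C\sigma(\xi)^2$. Jensen's inequality in $v$ finishes the proof. ∎

**Lemma 5.2.** *In the octave $j$, for $0<\delta\le1/16$, we can write $M_r^*=S_1+S_2$, where $S_1$ maps $L^2(\mu)$ into $W^{1,2}(\mu)$ and*
$$\int[\nabla S_1f]_j^2\,d\mu\le Ce^{C\lambda}\delta^{-2}\|f\|_2^2,\qquad\|S_2\|\le Ce^{C\lambda}\delta^{1/8}.$$

**Proof.** *Step 1: smoothing in $v$.* Let $\pi(v,dv')$ be the probability measure proportional to $e^{-N(v-v')/\delta}\mu_E(dv')$, and put $\mathbf SF(u,v)=\int F(u,v')\pi(v,dv')$. The normalizing constant is at least $e^{-1-\psi_\delta(v)}$. Jensen's inequality and (10) give
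$$\iint N(v-v')\,\pi(v,dv')\mu_E(dv)\le\delta\int(1+\psi_\delta)d\mu_E\le C\delta^{1/2}.\tag{19}$$

Let $\epsilon=\delta^{1/4}$, and let $\zeta\in\mathcal F_E$ satisfy $N(\zeta)\le\epsilon/20$. By (7), $P_\xi(\pm\zeta/\epsilon)\ge P_\xi(0)/13$. Log-concavity then gives, for every $y$,
$$13^{-\epsilon}P_\xi\Big(\frac y{1-\epsilon}\Big)\le P_\xi(y+\zeta)\le13^\epsilon P_\xi\Big(\frac y{1+\epsilon}\Big).$$
The same bounds hold for $P_\xi(y)$. Integrating along lines parallel to $\xi$, we obtain
$$\sup|\hat\kappa_{r,z+\zeta}-\hat\kappa_{r,z}|\le C\epsilon+\theta\Big(\frac z{r(1+\epsilon)}\Big)-\theta\Big(\frac z{r(1-\epsilon)}\Big).$$
For arbitrary $\zeta$, the left side is at most $2$. By (18), (19) and Markov's inequality,
$$\|\mathbf{SK}_r-\mathbf K_r\|^2\le\iiint\sup|\hat\kappa_{r,v''-v'}-\hat\kappa_{r,v''-v}|^2\,\pi(v,dv')\,\mu_E(dv)\,\mu_E(dv'')\le C\delta^{1/4}.$$

*Step 2: truncation in $u$.* Put $\chi_\delta(u)=\min\{1,(2-\delta\sigma(u))_+\}$. The operator $M_r^*$ has a kernel bounded by $Ce^\lambda\kappa_{r,v'-v}(a)\mathbb I\{|s|\le\lambda+1\}$. The condition $|s|\le\lambda+1$ implies
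$$|a|^2>\delta^{-1/2}\qquad\text{or}\qquad|\langle u,a\rangle|\le\lambda+1+\delta^{-1/2}.$$
When $\sigma(u)\ge1/\delta$, these two sets have total mass at most $C\lambda\delta^{1/2}$, by (6) and (9). Schur's test gives $\|(1-\chi_\delta)M_r^*\|\le Ce^{2\lambda}\delta^{1/4}$.

*Step 3: the gradient.* With $F=fe^{-Q/2}$, define
$$S_1f=\chi_\delta\int\overline{\Phi(t)}\,e^{(1/2+\mathrm it)Q}\,\mathbf{SK}_r(e^{-\mathrm itQ}F)\,dt .$$
Steps 1 and 2, together with (17), give the bound on $S_2=M_r^*-S_1$.

The one dimensional marginals of $\kappa_{r,z}$ are unimodal. Hence (6) gives $\sigma(\xi)|\hat\kappa_{r,z}(\xi)|\le C$ for all $\xi\in E$. By Plancherel's theorem, for every $F$ and every fixed $v$,
$$\|\mathbf K_rF(\cdot,v)\|_{L^2(E)}+\|\sigma(\nabla_u\mathbf K_rF(\cdot,v))\|_{L^2(E)}\le C\|F\|_2 .$$
Applying $\mathbf S$ preserves this bound. Differentiating $\chi_\delta e^{(1/2+\mathrm it)Q}$ costs a factor $C(1+|t|)/\delta$ in the norm $\sigma$, because $\sigma(u)\le2/\delta$ on its support.

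Finally, shifting $v$ by $\zeta$ changes the density of $\pi(v,\cdot)$ by a factor at most $e^{2N(\zeta)/\delta}$. So
$$|\partial_\zeta\mathbf{SK}_rF|\le2\delta^{-1}N(\zeta)\,\mathbf S|\mathbf K_rF|,\qquad\zeta\in H\ominus E .$$
These bounds give the gradient estimate. Since $[\cdot]_j$ dominates a multiple of $|\cdot|$, they also show that $S_1f\in W^{1,2}(\mu)$. ∎

The spaces $E_j$ need not be nested. The next lemma compares two octaves without any such relation.

**Lemma 5.3.** *For $l\ge1$ and $\xi\in H$, we have $\|\xi\|_{j+l}\le Cl^22^{-l}[\xi]_j$.*

**Proof.** We may assume $[\xi]_j<\infty$. Then $\langle\xi,\cdot\rangle$ extends continuously to $\mathcal F$. Let $Y$ have the law $\mu$ conditioned on $B(0,2^{-j-l})$. We estimate $\|\langle\xi,Y\rangle\|_2$ in both octaves.

In the octave $j+l$, write $Y=a+v$. By (9), its law is at most $C\kappa_1(a+v)\,da\,\mu_E(dv)$. By (6), the variable $\langle\xi,Y\rangle$ has a density bounded by $C/\sigma(\Pi\xi)$, and $\|\langle\xi,a\rangle\|_2\le C\sigma(\Pi\xi)$. The variable $\langle\xi,v\rangle$ has a density bounded by $C/|\xi-\Pi\xi|$. A variable with density at most $1/b$ has $L^2$ norm at least $cb$. The triangle inequality therefore gives
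$$\|\xi\|_{j+l}\le C\|\langle\xi,Y\rangle\|_2 .$$

Now write $Y=a+v$ in the octave $j$. By (4) and (9), $2^{-ld_j}\Omega_j\le e^{Cl^2}\varphi(2^{-j-l})$. So the law of $Y$ is at most $e^{Cl^2}\kappa_{2^{-l}}(a+v)\,da\,\mu_E(dv)$. From (6) and $\theta\le e^{1-N}$,
$$\mathbb P\big(|\langle\xi,a\rangle|>t2^{-l}\sigma(\Pi\xi)\big)+\mathbb P\big(N(v)>t2^{-l}\big)\le e^{Cl^2-ct}.$$
Hence $\|\langle\xi,Y\rangle\|_2\le Cl^22^{-l}[\xi]_j$. ∎

**End of the proof.** Let $\mathcal A_j$ and $\mathcal A_{j+l}$ be selectors for the octaves $j$ and $j+l$, where $l\ge0$. We claim that there is a function $b$, with $0\le b\le C$, such that
$$\|(\mathcal A_{j+l}-b)\mathcal A_j^*\|\le Ce^{-cl^{1/6}}.\tag{20}$$

For bounded $l$, take $b=0$. For large $l$, choose
$$\lambda=\sqrt l,\qquad R=\lceil2^{l/100}\rceil,\qquad\delta=2^{-l/2}.$$
Let $\mathcal B_j$ and $\mathcal B_{j+l}$ be given by Lemma 3.5, and set $b=\mathcal B_{j+l}1$. Replacing the two selectors by these operators costs at most $Ce^{-cl^{1/6}}$. Expand both sums. Apply Lemma 5.2 in the octave $j$, then Lemma 5.3, then Lemma 5.1 in the octave $j+l$. This gives
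$$\|(\mathcal B_{j+l}-b)\mathcal B_j^*\|\le CR^2e^{C\lambda}\big(\delta^{1/8}+l^22^{-l}\delta^{-1}\big)\le Ce^{-cl},$$
which proves (20).

Now let $h(\cdot)>0$ be any measurable function with finitely many values, and put $\mathcal Af(x)=A_{h(x)}f(x)$. Then $\mathcal A=\sum_j\mathcal A_j$ is a finite sum of selectors with disjoint sets $X_j$, so it is bounded. For $g\ge0$ put $g_j=g\mathbb I_{X_j}$. The functions $\mathcal A_j^*g_j$ are nonnegative, so (20) yields
$$\begin{aligned}\|\mathcal A^*g\|_2^2&\le2\sum_j\sum_{l\ge0}\langle\mathcal A_{j+l}\mathcal A_j^*g_j,g_{j+l}\rangle\\&\le C\langle\mathcal A^*g,g\rangle+C\sum_j\sum_{l\ge0}e^{-cl^{1/6}}\|g_j\|_2\|g_{j+l}\|_2\\&\le C\|\mathcal A^*g\|_2\|g\|_2+C\|g\|_2^2 .\end{aligned}$$
Thus $\|\mathcal A\|\le C$, whatever the choice of $h(\cdot)$.

Since $A_hf(z)$ is right continuous in $h$, monotone convergence over finite sets of rational radii proves the case $p=2$. Jensen's inequality gives the case $p>2$.

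For the last assertion, subtract from $f$ a bounded continuous function $g$. The upper limit in question is at most $\sup_hA_h|f-g|+|f-g|$. Its $L^2$ norm can therefore be made arbitrarily small. ∎

### 5.2 Proofs of Theorems 4.2 and 4.3

**Lemma 5.4.** *Assume (A2) and (A4). Fix $z$ in the support of $\mu$, a Borel set $I\subset\mathbb R$ and $\epsilon>0$. Outside events with summable probabilities, for all $h>0$,*
$$\Big|\#\{i\le n:Z_i\in B(z,h),W_i\in I\}-n\mathbb P(Z\in B(z,h),W\in I)\Big|\le\epsilon\big(n\varphi_z(h)+k_n\big).$$

**Proof.** We may assume $\epsilon<1$. The function $\varphi_z$ is positive and log-concave, hence continuous, and $\varphi_z(0+)=0$. By monotonicity, and after rescaling $\epsilon$, it suffices to obtain an error at most $\epsilon np$ for the whole space ($p=1$) and for the balls with masses $p=\epsilon(1+\epsilon)^mk_n/n<1$, where $m\ge0$.

Cut the sample into blocks of length $q_n$, and treat the odd and even blocks separately. Condition each block on the earlier blocks of the same parity. This changes the mean of each indicator by at most $2\alpha(q_n)$ in $L^1$. So the sum of the conditional means is within $\epsilon np/4$ of its expectation, except with probability at most $8\alpha(q_n)/(\epsilon p)$.

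Off that event, the conditional variances of the block counts have sum at most $2npq_n$. Freedman's inequality [10] bounds by $2\exp(-x^2/(2y+2qx))$ the probability that a martingale with increments bounded by $q$ exceeds $x$ in absolute value while its predictable variance is at most $y$. Here it gives $2\exp(-c\epsilon^2np/q_n)$.

Summing over $p$, the exceptional probability is $O(n\alpha(q_n)/k_n+n^{-2})$, which is summable by (A4). ∎

Take $I=\mathbb R$ and $\epsilon\le1/3$. Outside events with summable probabilities, we obtain
$$\varphi_z(T_{n,k}(z))\le2k/n\quad\text{for all }k_n\le k\le n .\tag{21}$$
By (A3), the denominator of (2) is at least $L(1)k$.

**Proof of Theorem 4.2.** By Theorem 4.1, almost every $z$ satisfies $A_h[F(w|\cdot)](z)\to F(w|z)$ for all rational $w$. Fix such $z$ and $w$.

By (A3), the weight in (2) is a mixture, of total mass $L(0)$, of indicators of balls $B(z,h)$ with $h\le T_{n,k}(z)$. Apply Lemma 5.4 with $I=(-\infty,w]$ and with $I=\mathbb R$, and use (21). Simultaneously for $k_n\le k\le k_n'$,
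$$|\hat F_k(w|z)-F(w|z)|\le\frac{L(0)}{L(1)}\Big(6\epsilon+2\sup_{h:\,\varphi_z(h)\le2k_n'/n}\big|A_h[F(w|\cdot)](z)-F(w|z)\big|\Big).$$
The supremum tends to zero. Finitely many rational $w$ control the Lévy distance to any given accuracy. So the Lévy distance between $\hat F_k(\cdot|z)$ and $F(\cdot|z)$ tends to zero a.co., uniformly in $k$.

It remains to check that $t$ and $\vartheta$ are weakly continuous at a regular law $G$. If $G_n\Rightarrow G$, uniqueness of the two medians gives first $M(G_n)\to M(G)$ and then $t(G_n)\to t(G)>0$. The estimating functions therefore converge pointwise to a strictly decreasing limit, and their roots converge. ∎

**Proof of Theorem 4.3.** Put $f(z)=\mathbb P(o_1=1\mid Z_1=z)$ and $\epsilon=L(1)/(20L(0))$. Let $S$ be the set $\{\sup_hA_hf>\epsilon\}$, together with the complement of the support. Since $\|f\|_2^2\le\varepsilon$, Theorem 4.1 gives $\mu(S)\le C\varepsilon$.

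For $z\notin S$, apply Lemma 5.4 to the marks and use (21). For every $k\ge k_n$, the neighbourhood contains at most $5\epsilon k$ marked points. They carry at most one quarter of the weight.

Let $B=\max_{o_i=0}|W_i|$. The local median then lies in $[-B,B]$, and $\hat t_k(z)\le2B$. Choose $y$ with $3\Gamma(y)>\sup\Gamma$. If $\hat t_k(z)>0$, the estimating function has no root with $|x|>B+y\hat t_k(z)$. In all cases, $|\hat\vartheta_k(z)|\le(1+2y)B$. ∎

## 6. Application to Gaussian curves

Let $\mu$ be infinite dimensional. Let $\omega_d$ be the minimum of $\Omega_E(1)$ over subspaces of dimension $d$, and put $\rho_d=\omega_d/\omega_{d-1}$. Minimality of $E_j$ gives $\rho_{d_j}\le2^j\le\rho_{d_j+1}$ when $d_j\ge1$. Hence $\rho_{d_{j+1}}\le2\rho_{d_j+1}$. By Lemma 3.2, (A1) holds as soon as
$$\rho_{d+m}>2\rho_d\quad\text{for all sufficiently large }d\text{ and }m .\tag{22}$$

**Proposition 6.1.** *Let $(x_m)$ be a bounded sequence in $\mathcal F$ with bounded biorthogonal functionals. Let the $\eta_m$ be independent standard normal variables, and let $s_m>0$ satisfy $ms_{m+1}/s_m\to0$. Then the law of $\sum s_m\eta_mx_m$ satisfies (A1). Consequently, every separable Banach space carries a Gaussian measure with full support for which the conclusions of Theorem 4.1 hold.*

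**Proof.** The vectors $s_mx_m$ form an orthonormal basis of $H$. Let $E$ be the span of the first $d$ of them, and put $w_d=\Omega_E(1)$. Comparing the section with a double cone and with a slab gives
$$\frac c{ds_d}\le\frac{w_d}{w_{d-1}}\le\frac C{s_d}.$$
Every $a\in E$ with $\|a\|\le s_d$ satisfies $|a|\le C$. Also $\mathbb E\|V\|\le Cs_{d+1}=o(s_d/d)$. For large $d$, (3) therefore gives
$$s_d^d\,\omega_d\ge\varphi(s_d)\ge c\,(1-1/d)^ds_d^d\,w_d .$$
So $\omega_d\asymp w_d$. It follows that $\rho_{d+1}/\rho_d\to\infty$, and (22) holds. By [15], every infinite dimensional separable Banach space contains such a sequence $(x_m)$ with dense span. In finite dimensions, (A1) follows directly from Lemma 3.2. ∎

This covers trigonometric series with such coefficients, in the supremum norm or in any $L^p$ norm.

The next proposition shows that (A1) is sharp for Hilbert norms. The necessity argument through Gaussian averages is also used in [22, Section 6.4].

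**Proposition 6.2.** *Let $\mathcal F$ be a Hilbert space, and let $s_1^2\ge s_2^2\ge\cdots>0$ be the covariance eigenvalues. The following are equivalent.*

1. *(A1) holds.*
2. *For every Borel set $S$, $A_h\mathbb I_S\to\mathbb I_S$ almost everywhere as $h\to0$.*
3. *The number of eigenvalues in $[t,2t]$ is bounded over $t>0$.*

**Proof.** Theorem 4.1 shows that 1 implies 2. By interlacing, the minimal sections of the ellipsoid are spanned by the leading eigenvectors. Hence $\rho_d\asymp1/(s_d\sqrt d)$, and 3 implies (22).

Suppose that 3 fails. Choose $t_i\to0$ such that $[t_i,2t_i]$ contains $n_i\ge2^i$ eigenvalues. Let $S_i$ be the set where the corresponding standardized coordinates have sum of squares at most $8n_i/9$. Chebyshev's inequality gives $\mu(S_i)\le C2^{-i}$. So $S=\bigcup_{i\ge i_0}S_i$ has measure less than $1/2$ for some $i_0$.

Given $Z$, draw $Y_i$ with $\mu$-density proportional to $e^{-\|Z-y\|^2/2t_i}$. Unconditionally, these $n_i$ coordinates of $Y_i$ are independent and Gaussian, with variances
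$$1-\frac{s_m^2t_i}{(s_m^2+t_i)^2}\le\frac79 .$$
Hence $\mathbb P(Y_i\in S)\to1$. But the conditional law of $Y_i$ is a mixture of ball averages whose radii concentrate at zero. So 2 would give $\mathbb P(Y_i\in S)\to\mu(S)$, a contradiction. ∎

## 7. Conclusions

For Gaussian covariates satisfying (A1), ball averages in any norm obey a maximal inequality and differentiate square integrable functions almost everywhere. Under (A2)–(A4), the robust equivariant kNN estimator then converges almost completely at almost every curve with a regular conditional law, with no continuity assumption on the model.

We have proved that (A1) is necessary only for Hilbert norms, and the maximal inequality only for $p\ge2$. Our statistical results are pointwise in the curve and give no rate.

## References

[1] Ball, K. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math. 88* (1988), 69–84.

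[2] Boente, G. and Fraiman, R. Robust nonparametric regression estimation. *J. Multivariate Anal. 29* (1989), 180–198.

[3] Boente, G. and Vahnovan, A. Strong convergence of robust equivariant nonparametric functional regression estimators. *Statist. Probab. Lett. 100* (2015), 1–11.

[4] Bogachev, V. I. *Gaussian Measures*. American Mathematical Society, 1998.

[5] Borell, C. Convex measures on locally convex spaces. *Ark. Mat. 12* (1974), 239–252.

[6] Bourgain, J. On high dimensional maximal functions associated to convex bodies. *Amer. J. Math. 108* (1986), 1467–1476.

[7] Cérou, F. and Guyader, A. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat. 10* (2006), 340–355.

[8] Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal. 214* (2004), 410–427.

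[9] Devroye, L. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist. 9* (1981), 1310–1319.

[10] Freedman, D. A. On tail probabilities for martingales. *Ann. Probab. 3* (1975), 100–118.

[11] Guenani, S., Bouabsa, W. and Attouch, M. K. Robust equivariant nonparametric regression estimators for strongly mixing data using a k nearest neighbour approach, 2023.

[12] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R. On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[13] Kudraszow, N. L. and Vieu, P. Uniform consistency of kNN regressors for functional variables. *Statist. Probab. Lett. 83* (2013), 1863–1870.

[14] Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms 30* (2007), 307–358.

[15] Ovsepian, R. I. and Pełczyński, A. On the existence of a fundamental total and bounded biorthogonal sequence in every separable Banach space, and related constructions of uniformly bounded orthonormal systems in $L^2$. *Studia Math. 54* (1975), 149–159.

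[16] Pestov, V. G. Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

[17] Preiss, D. Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin. 22* (1981), 181–193.

[18] Preiss, D., Riss, E. and Tišer, J. A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc. 23* (2021), 2439–2466.

[19] Preiss, D. and Tišer, J. Differentiation of measures on Hilbert spaces. *Lecture Notes in Math. 945*, Springer (1982), 194–207.

[20] Putterman, E. Sharp stability for the (B)-theorem. arXiv:2608.08472.

[21] Tišer, J. Differentiation theorem for Gaussian measures on Hilbert space. *Trans. Amer. Math. Soc. 308* (1988), 655–666.

[22] The Lebesgue differentiation theorem in infinite dimensions. Preprint, arXiv:2612.15441.
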